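\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\On}{\mathcal{O}_{n_3}}
\newcommand{\TA}{\boldsymbol{\mathcal{A}}}
\newcommand{\TB}{\boldsymbol{\mathcal{B}}}
\newcommand{\TX}{\boldsymbol{\mathcal{X}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
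\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\starM}{\star_{\mathbf{M}}}
\newcommand{\Pb}{\overline{\Phi}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Short Spectral Proofs for Learned\\ Matrix-Mimetic Tensor Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix-mimetic tensor frameworks multiply multiway arrays through an invertible transformation, which can be learned from data. Newman and Keegan supported their learning algorithm with two theorems. The first says that the product determines the transformation up to the order of its rows. The second says that the reduced $t$-linear regression objective has a Lipschitz continuous Riemannian gradient when the pseudoinverse of the model tensor is uniformly bounded. We give short, self-contained proofs of both under the original hypotheses. The first follows by comparing eigenvalues. The second follows from a single contour integral for the objective, which replaces an appendix of Hessian estimates and requires no derivative of a least-squares solution. We recover the convergence rate of the algorithm and obtain a Lipschitz constant with no dimensional factors.
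\end{abstract}

\noindent\textbf{Key words.} multilinear algebra, variable projection, Riemannian optimization, spectral projector

\section{Introduction}

A third-order tensor can be treated as a matrix whose entries are vectors, called \emph{tubes}. Once a rule for multiplying tubes is fixed, much of matrix algebra carries over, including optimal low-rank approximation for suitable rules~\cite{KHAN}. The $t$-product~\cite{KM} uses the discrete Fourier transform to define this rule, and the $\starM$-product~\cite{KKA} allows any invertible matrix $\bM$.

Newman and Keegan~\cite{NK} proposed \emph{$\starM$-optimization}, which learns an orthogonal $\bM$ by variable projection and Riemannian gradient descent. Their analysis has two central results. The one they call their main theorem~\cite[Theorem~2.2]{NK} identifies the transformations that give the same product. The one with the long proof~\cite[Theorem~3.1]{NK} establishes the regularity on which convergence depends. The goal of this paper is to obtain each from one observation about eigenvalues.

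\subsection{Our Contributions}

We prove both theorems at full strength and use no lemma from~\cite{NK}. For invariance (Theorem~\ref{thm:invariance}), we observe that a transformed tube lists the eigenvalues of multiplication by that tube, so the product determines its entries up to order. For Lipschitz continuity (Theorem~\ref{thm:lipschitz}), we observe that a bounded pseudoinverse is a spectral gap. The gap turns the objective into a contour integral of a rational function of $\bM$, which is visibly smooth. No full-rank assumption is needed. We then deduce the convergence rate (Corollary~\ref{cor:convergence}). As a separate addition, we extract an explicit Lipschitz constant from the same integral (Proposition~\ref{prop:constant}).

\subsection{Related Work}

All comparisons with~\cite{NK}, and all theorem numbers, refer to the arXiv version of June 2024. There, invariance is proved by equating a diagonal matrix with a rank-one matrix and solving for the resulting scalars. The statement also appears in~\cite[Lemma~E.3]{Spiizer}, with whose proof we have not compared ours. It is a form of the classical fact, usually proved with idempotents, that the automorphisms of the algebra $\R^n$ permute the coordinates. The diagonalization we use is from~\cite{KKA}, and~\cite{AM} gives a ring-theoretic account of tubal products. The simplification of this theorem is therefore a modest one.

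The larger simplification concerns Lipschitz continuity. In~\cite[Appendix~H]{NK}, the authors bound the Euclidean Hessian through six lemmas, vectorizing the product with Kronecker products and differentiating the normal equations implicitly. The classical theory of variable projection offers another route: show that the rank is locally constant (cf.~\cite{Stewart}), and then apply the Golub--Pereyra theorem on derivatives of pseudoinverses~\cite{GP}. Our proof needs neither of these steps. Its tool is the Riesz formula for a spectral projector, which is standard in perturbation theory~\cite[Chapter~II]{Kato} and which we verify in one line. We know of no earlier use of it for this theorem. The use of compactness and the passage to a convergence rate follow~\cite{BAC,Boumal}.

\subsection{Outline of the Paper}

Section~\ref{sec:background} defines the product and proves the invariance theorem. Section~\ref{sec:opt} proves Lipschitz continuity and convergence, and then computes a constant. Section~\ref{sec:conclusions} concludes.

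\section{Background and Notation}
\label{sec:background}

We fix notation in Section~\ref{sec:notation}, recall the $\starM$-product in Section~\ref{sec:definitions}, and determine its invariants in Section~\ref{sec:invariants}.

\subsection{Notation}
\label{sec:notation}

A tensor $\TA\in\R^{n_1\times p\times n_3}$ has frontal slices $\TA_{:,:,k}$ and tubes $\TA_{i,j,:}$. We identify tubes with vectors in $\R^{n_3}$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\On$ for the group of $n_3\times n_3$ orthogonal matrices.

Applying an $n_3\times n_3$ matrix $\bM$ to every tube of $\TA$ gives the tensor with frontal slices
\begin{equation}\label{eq:slices}
\hA_k=\hA_k(\bM)=\sum_{j=1}^{n_3}\bM_{kj}\,\TA_{:,:,j},\qquad k=1,\dots,n_3,
\end{equation}
and we use the same notation for other tensors. These slices are linear in $\bM$ and satisfy
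\begin{equation}\label{eq:isometry}
\sum_{k=1}^{n_3}\|\hA_k(\bM)\|_F^2\le\|\bM\|_2^2\,\|\TA\|_F^2,
\end{equation}
with equality when $\bM$ is orthogonal.

\subsection{Matrix-Mimetic Definitions}
\label{sec:definitions}

\begin{definition}[$\starM$-product]
Let $\bM$ be invertible. The product of tubes $\ba$ and $\bb$ is
\begin{equation}\label{eq:product}
\ba\starM\bb=\mathbf{R}_{\bM}[\ba]\,\bb,\qquad\text{where}\qquad \mathbf{R}_{\bM}[\ba]=\bM^{-1}\diag(\bM\ba)\,\bM.
\end{equation}
Tensors are multiplied as matrices of tubes. Equivalently, the transformed frontal slices of $\TA\starM\TX$ are $\hA_k\hX_k$.
\end{definition}

Two such products are \emph{equivalent} if they agree on all pairs of tubes, and hence on all tensors of compatible sizes.

\subsection{Invariants of Tensor-Tensor Products}
\label{sec:invariants}

\begin{theorem}[Invariance; {\cite[Theorem~2.2]{NK}}]\label{thm:invariance}
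Let $\bM$ and $\bP$ be invertible $n_3\times n_3$ matrices. The products $\starM$ and $\star_{\bP\bM}$ are equivalent exactly when $\bP$ is a permutation matrix.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ By~\eqref{eq:product}, the entries of $\bM\ba$ are the eigenvalues of $\bb\mapsto\ba\starM\bb$, with multiplicity. If the products agree, then $\bP\bM\ba$ is therefore a rearrangement of $\bM\ba$. Taking $\bM\ba$ to be a standard basis vector shows that each column of $\bP$ is a standard basis vector. The columns are distinct because $\bP$ is invertible.

$(\Longleftarrow)$ A permutation matrix satisfies $\bP^{-1}\diag(\bP\mathbf{x})\bP=\diag(\mathbf{x})$, so $\mathbf{R}_{\bP\bM}[\ba]=\mathbf{R}_{\bM}[\ba]$.
\end{proof}

\section{$\starM$-Optimization}
\label{sec:opt}

We state the problem and the algorithm in Section~\ref{sec:varpro} and prove regularity and convergence in Section~\ref{sec:analysis}. Section~\ref{sec:constant} is not needed for those proofs; it makes the constant explicit.

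\subsection{Variable Projection Formulation}
\label{sec:varpro}

Fix a model tensor $\TA\in\R^{n_1\times p\times n_3}$ and observations $\TB\in\R^{n_1\times n_2\times n_3}$. For $\bM\in\On$, the full and reduced objectives of $t$-linear regression are
\begin{equation}
\Phi(\bM,\TX)=\tfrac12\|\TA\starM\TX-\TB\|_F^2
\qquad\text{and}\qquad
\Pb(\bM)=\min_{\TX\in\R^{p\times n_2\times n_3}}\Phi(\bM,\TX).
\end{equation}
The only hypothesis is the following one from~\cite[Section~3.6 and Appendix~G]{NK}, written in terms of slices.

\begin{definition}[Bounded $\starM$-pseudoinverse]
The $\starM$-pseudoinverse of $\TA$ has \emph{bounded $\starM$-operator norm} if there is a constant $C>0$ such that
\begin{equation}\label{eq:hypothesis}
\max_k\|\hA_k(\bM)^\dagger\|_2\le C\qquad\text{for all }\bM\in\On.
\end{equation}
In other words, every nonzero singular value of every $\hA_k(\bM)$ is at least $1/C$.
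\end{definition}

The tangent space of $\On$ at $\bM$ consists of the matrices $\bM\bOm$ with $\bOm$ antisymmetric. If $F$ is any smooth extension of $\Pb$ to a neighborhood of $\On$, then the Riemannian gradient is the projection of $\nabla F$ onto this space:
\begin{equation}\label{eq:grad}
\grad\Pb(\bM)=\tfrac12\bigl(\bG-\bM\bG^\top\bM\bigr),\qquad\text{where}\qquad\bG=\nabla F(\bM).
\end{equation}
Writing $\grad\Pb(\bM)=\bM\bOm$, one step of $\starM$-optimization is $\bM\gets\bM\exp(-\alpha\bOm)$. The step size $\alpha$ is fixed or is found by backtracking. Backtracking has parameters $\bar\alpha>0$ and $c,\tau\in(0,1)$, and it accepts the first $\alpha$ among $\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots$ that lowers $\Pb$ by at least $c\alpha\|\bOm\|_F^2$.

\subsection{Convergence Analysis}
\label{sec:analysis}

\begin{theorem}[Lipschitz gradient; {\cite[Theorem~3.1]{NK}}]\label{thm:lipschitz}
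Assume~\eqref{eq:hypothesis}. Then $\Pb$ is smooth, and there is an $L>0$ such that
\begin{equation}\label{eq:lipschitz}
\|\grad\Pb(\bM)-\grad\Pb(\bM')\|_F\le L\,\|\bM-\bM'\|_F\qquad\text{for all }\bM,\bM'\in\On.
\end{equation}
\end{theorem}

\begin{proof}
An orthogonal $\bM$ preserves the Frobenius norm, so the regression splits over the slices:
\begin{equation}
\Pb(\bM)=\frac12\sum_{k}\min_{\hX_k}\|\hA_k\hX_k-\hB_k\|_F^2=\frac12\sum_{k}\tr\bigl(\hB_k^\top\bPi_k\hB_k\bigr),
\end{equation}
where $\bPi_k$ is the orthogonal projector onto $\range(\hA_k)^\perp=\ker(\hA_k\hA_k^\top)$.

By~\eqref{eq:hypothesis}, each eigenvalue $\lambda$ of $\hA_k\hA_k^\top$ is either $0$ or at least $1/C^2$. Let $\Gamma$ be the positively oriented circle $|z|=1/(4C^2)$. The integral $\frac{1}{2\pi\mathrm{i}}\oint_\Gamma\frac{dz}{z-\lambda}$ equals $1$ in the first case and $0$ in the second. Diagonalizing gives $\bPi_k=\frac{1}{2\pi\mathrm{i}}\oint_\Gamma(z\bI-\hA_k\hA_k^\top)^{-1}\,dz$. Hence $\Pb$ agrees on $\On$ with
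\begin{equation}\label{eq:contour}
F(\bM)=\frac{1}{4\pi\mathrm{i}}\sum_{k}\oint_\Gamma\tr\Bigl(\hB_k^\top\bigl(z\bI-\hA_k\hA_k^\top\bigr)^{-1}\hB_k\Bigr)\,dz.
\end{equation}

The real matrices $\bM$ for which no $\hA_k\hA_k^\top$ has an eigenvalue on $\Gamma$ form an open set $U\supset\On$. By~\eqref{eq:slices}, the integrand is rational in $(z,\bM)$ and has no pole on $\Gamma\times U$. Thus $F$ is smooth on $U$, and it is real by conjugation symmetry. The right-hand side of~\eqref{eq:grad} is then smooth on $U$ as well, and so it is Lipschitz on the compact subset $\On$.
\end{proof}

The last step is the usual compactness argument. Choose $r>0$ so that the closed $r$-neighborhood of $\On$ lies in $U$. The map and its derivative are bounded there. The mean value inequality handles pairs with $\|\bM-\bM'\|_F\le r$, and the bound on the map handles all other pairs.

\begin{remark}
The Riemannian Hessian is the tangential part of the derivative of $\grad\Pb$, so~\eqref{eq:lipschitz} bounds its operator norm by $L$. Integrating along geodesics gives the version of~\eqref{eq:lipschitz} stated with parallel transport.
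\end{remark}

\begin{remark}
The algorithm of~\cite{NK} differentiates $\Phi$ with the inner solution held fixed. This gives $\grad\Pb$ even when that solution is not unique. Indeed, if $\TX^*$ is any minimizer at $\bM$, then $\Phi(\cdot,\TX^*)-\Pb$ is smooth and nonnegative on $\On$ and vanishes at $\bM$, so its Riemannian gradient vanishes there.
\end{remark}

\begin{corollary}[Convergence; {\cite[Corollary~3.1]{NK}}]\label{cor:convergence}
Assume~\eqref{eq:hypothesis}. With backtracking or with a fixed step size $\alpha\in(0,2/L)$, $\starM$-optimization reaches an iterate with $\|\grad\Pb(\bM)\|_F\le\varepsilon$ within $O(1/\varepsilon^2)$ steps.
\end{corollary}

\begin{proof}
Write $\grad\Pb(\bM)=\bM\bOm$, and set $\gamma(t)=\bM\exp(-t\bOm)$ and $\psi(t)=\Pb(\gamma(t))$. Then $\psi'=\langle\grad\Pb(\gamma),\gamma'\rangle$, $\psi'(0)=-\|\bOm\|_F^2$, and $\|\gamma'\|_F=\|\bOm\|_F$. The acceleration $\gamma''=\gamma\bOm^2$ is normal to $\On$ because $\bOm^2$ is symmetric. Hence~\eqref{eq:lipschitz} gives $\psi''=\langle\frac{d}{dt}\grad\Pb(\gamma),\gamma'\rangle\le L\|\bOm\|_F^2$, and
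\begin{equation}
\psi(\alpha)\le\psi(0)-\alpha\bigl(1-\tfrac12L\alpha\bigr)\|\bOm\|_F^2.
\end{equation}
In particular, every $\alpha\le2(1-c)/L$ passes the backtracking test. Each step therefore lowers $\Pb$ by at least $\eta\|\grad\Pb(\bM)\|_F^2$, where $\eta=\alpha(1-\frac12L\alpha)$ for a fixed step size and $\eta=c\min\{\bar\alpha,\,2\tau(1-c)/L\}$ for backtracking. Since $0\le\Pb\le\frac12\|\TB\|_F^2$, at most $\|\TB\|_F^2/(2\eta\varepsilon^2)$ iterates have gradient norm greater than $\varepsilon$.
\end{proof}

\begin{example}[The hypothesis cannot be dropped]
Take the tubes $\TA=(1,0)$ and $\TB=(0,1)$, and let $\bM$ be the rotation by $\theta$. Then $(\hA_1,\hA_2)=(\cos\theta,\sin\theta)$ and $(\hB_1,\hB_2)=(-\sin\theta,\cos\theta)$. We have $\Pb=\frac12$ at $\theta=0$ and $\Pb=0$ for small $\theta\ne0$, so $\Pb$ is not even continuous.
\end{example}

\subsection{An Explicit Lipschitz Constant}
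\label{sec:constant}

The estimates in~\cite[Appendix~H]{NK} contain powers of $n_1$, $n_2$, $n_3$, and $p$. Applying Cauchy's inequalities to~\eqref{eq:contour} removes these factors.

\begin{proposition}[Explicit constant]\label{prop:constant}
Assume~\eqref{eq:hypothesis}, and let $\kappa=\max\{1,C\|\TA\|_F\}$. Then~\eqref{eq:lipschitz} holds with $L=272\,\kappa^2\|\TB\|_F^2$.
\end{proposition}

\begin{proof}
Put $\delta=1/(4\kappa)$ and $b=\|\TB\|_F$. Let $\bN$ be a complex matrix with $\|\bN-\bM\|_F\le\delta$ for some $\bM\in\On$; transposes remain unconjugated. Write $z\in\Gamma$ as $z=\zeta^2$ with $|\zeta|=1/(2C)$, and consider the Jordan--Wielandt matrices
\[
\bH_k(\bN)=\begin{bmatrix}\mathbf{0}&\hA_k(\bN)\\ \hA_k(\bN)^\top&\mathbf{0}\end{bmatrix}.
\]
The matrix $\bH_k(\bM)$ is real symmetric, and its nonzero eigenvalues have modulus at least $1/C$. So all singular values of $\zeta\bI-\bH_k(\bM)$ are at least $1/(2C)$. By~\eqref{eq:isometry}, $\|\bH_k(\bN)-\bH_k(\bM)\|_2\le\delta\|\TA\|_F\le1/(4C)$, and therefore $\|(\zeta\bI-\bH_k(\bN))^{-1}\|_2\le4C$. By the Schur complement formula, the leading block of this inverse is $\zeta(z\bI-\hA_k(\bN)\hA_k(\bN)^\top)^{-1}$. The inverses in~\eqref{eq:contour} thus exist at $\bN$ and have norm at most $8C^2$. It follows that $F$ is holomorphic near $\bN$ and, by~\eqref{eq:isometry},
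\[
|F(\bN)|\le\frac{1}{4\pi}\cdot\frac{2\pi}{4C^2}\cdot8C^2\cdot(1+\delta)^2b^2\le2b^2.
\]

Now let $\bN$ be real and within $\delta/2$ of $\On$, and let $\mathbf{E}$ be real with $\|\mathbf{E}\|_F=1$. Cauchy's inequalities for $t\mapsto F(\bN+t\mathbf{E})$ on the disc $|t|\le\delta/2$ bound its first two derivatives at $0$ by $4b^2/\delta$ and $16b^2/\delta^2$. Since the Hessian is symmetric,
\[
\|\nabla F(\bN)\|_F\le16\kappa b^2\qquad\text{and}\qquad\|\nabla^2F(\bN)\|_2\le256\kappa^2b^2.
\]
Let $\bG$ and $\bG'$ be the values of $\nabla F$ at $\bM,\bM'\in\On$. Then $\|\bG-\bG'\|_F\le256\kappa^2b^2\|\bM-\bM'\|_F$. This follows from the second bound if $\|\bM-\bM'\|_F\le\delta/2$, and from the first bound otherwise. Finally, \eqref{eq:grad} and orthogonality give
\[
\|\grad\Pb(\bM)-\grad\Pb(\bM')\|_F\le\|\bG-\bG'\|_F+\|\bG\|_F\|\bM-\bM'\|_F\le272\,\kappa^2b^2\|\bM-\bM'\|_F.\qedhere
\]
\end{proof}

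\section{Conclusions}
\label{sec:conclusions}

We reproved the invariance and Lipschitz continuity theorems of~\cite{NK} by looking at spectra. The eigenvalues of tubal multiplication determine the transformation up to a row permutation (Theorem~\ref{thm:invariance}). A gap in the eigenvalues of $\hA_k\hA_k^\top$ makes the reduced regression objective smooth (Theorem~\ref{thm:lipschitz}), which yields convergence (Corollary~\ref{cor:convergence}) and an explicit constant (Proposition~\ref{prop:constant}). We did not try to optimize that constant. As in~\cite{NK}, the convergence result covers $t$-linear regression only. The low-$t$-rank objective, where the singular values at the truncation index can collide, would need a further hypothesis or a different argument.

\end{document}
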